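# Batched Greedy Coordinate Descent with an Accuracy-Independent Sublinear Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

Dhillon, Ravikumar and Tewari showed that nearest neighbor search makes a greedy coordinate step sublinear in the number of variables $p$, once preprocessing is shared among many problems with the same covariates. Their exponent tends to one as the accuracy increases or the solution becomes less sparse. We remove this dependence, for arbitrary covariates, by solving the problems together.

With $p$ problems, the amortized cost of a step is $p^{1/2+\eta}$ for any $\eta>0$. With polynomially many problems it is $p^{5/13+\eta}$. In both cases the number of steps is independent of $p$ and polynomial in the sparsity and the inverse accuracy. A fixed exponent below one is also compatible with the convergence rate $t^{-1+\delta}$, for every $\delta>0$. The guarantee with $\delta=0$ would refute the Orthogonal Vectors Conjecture. At the full rate $1/t$, we improve the dependence of the exponent on the accuracy exponentially. The results extend to $\ell_1$-regularized objectives.

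## 1 Introduction

The number of samples needed to estimate a sparse model grows only logarithmically with the number of variables $p$. Dhillon, Ravikumar and Tewari [9] sought a computational counterpart of this fact. They observed that the number of greedy coordinate steps need not depend on $p$, and that each step is a nearest neighbor query among the columns of the design matrix. For $n$ samples, an $s$-sparse bounded solution and accuracy $\epsilon$, their bound using locality sensitive hashing (LSH) is

$$O\!\left(np^{\rho}\cdot\frac{s^2}{\epsilon_{\rm nn}\,\epsilon}\right),\qquad \rho=\frac1{1+\epsilon_{\rm nn}}. \tag{1}$$

The preprocessing, of order $np^{1+\rho}$, is amortized over many runs with the same covariates.

However, the search tolerance $\epsilon_{\rm nn}$ is not a free parameter. By [9, Lemma 3], progress may stop once every partial derivative is below roughly $\epsilon_{\rm nn}$ times the norm of the residual. Thus $\epsilon_{\rm nn}$ must shrink polynomially in $\epsilon/s$. The saving $p^{1-\rho}$ is then only a constant factor, already for polylogarithmic $s/\epsilon$. *Can the exponent be made independent of the accuracy and the sparsity?*

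Later work keeps this dependence. Karimireddy et al. [11] extend the reduction to composite objectives, and Xu, Song and Shrivastava [20] handle adaptive queries in conditional gradient methods. Data-dependent hashing [4] changes $1-\rho$ by a constant factor. The batch search of Alman, Chan and Williams [3] raises it to about $\epsilon_{\rm nn}^{1/3}$. The structure of Ailon and Chazelle [2] has polylogarithmic query time, but its preprocessing exponent grows like $\epsilon_{\rm nn}^{-2}$.

In this paper we answer the question positively when the runs that share the covariates are available together, as in multi-response regression or sparse coding. Our starting point is the correlation search of Valiant [19], as improved by Karppa, Kaski and Kohonen [12]; see also [1]. It finds weak correlations with a fixed exponent, under the promise that almost all other correlations are far weaker. The residuals of a regression problem need not satisfy such a promise. Chen [6] gives promise-free multiplicative approximations for nonnegative vectors, with a trade-off of the same form as our Theorem 1(a).

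We show that greedy descent can dispense with the promise, for signed data, at no cost in the exponent of [12]. For larger batches we obtain an amortized exponent below $1/2$. We also determine, conditionally, how much of the convergence rate must be given up to obtain any fixed exponent below one.

These results concern total time over a batch. They do not speed up problems that must be answered one at a time. They rely on fast matrix multiplication and are asymptotic.

## 2 Setup and Notation

Let $X\in\mathbb R^{n\times p}$ have columns $x_1,\dots,x_p$ of unit Euclidean norm. We make no other assumption on $X$. We are given $m$ problems, each with its own objective

$$\mathcal L(w)=\sum_{i=1}^n \ell_i\big((Xw)_i\big).$$

**Assumption A1.** Each $\ell_i$ is convex and nonnegative, and $\ell_i'$ is $\kappa$-Lipschitz.

For the squared and logistic losses, $\kappa$ equals the constant $\kappa_1$ of [9]. Define the residual by $r_i(w)=\ell_i'((Xw)_i)$, so that $\nabla_j\mathcal L(w)=\langle x_j,r(w)\rangle$. For $\lambda\ge0$ write

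$$F_\lambda(w)=\mathcal L(w)+\lambda\|w\|_1 .$$

We compete with every vector $u$ satisfying $\|u\|_1\le D$. Taking $D=sB$ covers the setting of [9], where a minimizer is $s$-sparse with entries bounded by $B$. For a target accuracy $\epsilon$, fix a number $R\ge2$ such that every problem satisfies

$$R\ \ge\ \frac{\kappa D^2+\mathcal L(0)}{\epsilon}.$$

Put

$$\gamma=1/R,\qquad G=\sqrt{2\kappa\mathcal L(0)},\qquad M=\min\{m,p\}.$$

By the arithmetic-geometric mean inequality, $\gamma GD\le\epsilon$.

Real arithmetic, evaluation of $\ell_i$ and $\ell_i'$, and uniform or Gaussian sampling have unit cost. Let $\Lambda=C_0\ln(2mpR)$, for a sufficiently large constant $C_0$. The notation $\tilde O$ hides powers of $\Lambda$. Each bad event below has probability at most $2e^{-\Lambda}$, and there are polynomially many such events. "With high probability" means that none occurs.

Let $\mathrm{MM}(a,b,c)$ be the cost of multiplying an $a\times b$ matrix by a $b\times c$ matrix. We use three known facts.

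* **(M1)** For every $\eta>0$, $\mathrm{MM}(N,N,N)=O(N^{\omega+\eta})$, where $2\le\omega\le9/4$ [16, 18].
* **(M2)** $\mathrm{MM}(N,N^{0.17},N)=N^2\,\mathrm{polylog}\,N$ [8].
* **(M3)** For every $\eta>0$ there is an integer $K_0\ge1$ with $\mathrm{MM}(N,N,N^{K_0})=O(N^{K_0+1+\eta})$ [14].

### 2.1 Greedy Coordinate Descent with Rescaling

For $c\ge1$, call a coordinate $j$ *$(c,\gamma)$-greedy* at $w$ if

$$|\nabla_j\mathcal L(w)|\ge\frac{\|\nabla\mathcal L(w)\|_\infty}{c}\qquad\text{or}\qquad\|\nabla\mathcal L(w)\|_\infty<\gamma\|r(w)\|_2 .$$

The convergence proof in [9] replaces $\|w^t-w^*\|_1$ by $\|w^0-w^*\|_1$, which is not valid in general. Indeed, for the squared loss the method is matching pursuit, whose worst-case rate is slower than $1/t$ [13]. We therefore follow each coordinate update by a scalar rescaling, as in Gao and Petrova [10].

---
**Algorithm 1** Rescaled Greedy Coordinate Descent

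Set $w^0=0$. For $t=1,2,\dots$:

1. Choose a $(c,\gamma)$-greedy coordinate $j$ at $w^{t-1}$. Set $\Delta=|\nabla_j\mathcal L(w^{t-1})|-\lambda$.
2. If $\Delta\le\gamma G/c$, set $w^t=w^{t-1}$ and go to the next $t$.
3. Set $v=w^{t-1}-(\Delta/\kappa)\operatorname{sign}(\nabla_j\mathcal L(w^{t-1}))\,e_j$. Let $f(a)=F_\lambda(av)$ for $a\in[0,1]$.
4. If $f'(1)\le0$, take $a=1$. Otherwise, if $f'(0)\ge0$, take $a=0$. Otherwise, bisect for a zero of $f'$ until the interval has length at most $\Delta/(2\kappa\|v\|_1)$, and let $a$ be its left endpoint.
5. Set $w^t=av$.
---

**Lemma 1.** The iterate $w^t$ has at most $t$ nonzero entries. For every $u\in\mathbb R^p$ and $t\ge1$,

$$F_\lambda(w^t)-F_{c\lambda}(u)\le\max\left\{\frac{3c^2\kappa\|u\|_1^2}{t},\ \gamma G\|u\|_1\right\}.$$

Apart from the choice of $j$, step $t$ costs $O(n\log(2tc/\gamma))$.

Proofs not given in the text are in the Supplementary Material. For $\lambda=0$, a large approximation factor $c$ slows the descent but does not change the accuracy it reaches. This is the freedom we exploit.

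## 3 Batched Search and Fast Greedy

We advance all $m$ problems one step at a time. Each step uses fresh randomness, so the dependence of the residuals on earlier answers causes no difficulty. Let $q_1,\dots,q_m$ be the current residuals, normalized to unit length. A zero residual needs no search.

### 3.1 Reduction to Sign Vectors

We first apply the random hyperplane map of Charikar [5].

**Lemma 2.** Let $c\ge1+\gamma$. For some $n_1=O(\Lambda c^2R^4)$, one can compute $u_1,\dots,u_m,z_1,\dots,z_p\in\{\pm1\}^{n_1}$ in time $O((m+p)nn_1)$, such that the following holds with high probability. Put $a_{ij}=\langle u_i,z_j\rangle/n_1$. Suppose indices $j(i)$ satisfy

$$|a_{i,j(i)}|\ge\frac{\max_j|a_{ij}|}{\sqrt c}\qquad\text{whenever }\ \max_j|a_{ij}|\ge\frac\gamma2 . \tag{2}$$

Then $j(i)$ is $(c,\gamma)$-greedy for problem $i$, for every $i$.

A single entry $a_{ij}$ can be evaluated in time $O(n_1)$. We must achieve (2) without evaluating most entries.

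### 3.2 Listing Large Entries

Given thresholds $0<\theta'<\theta\le1$, call an entry *large* if $|a_{ij}|\ge\theta$. Call it *loud* if $|a_{ij}|\ge\theta'$, and *quiet* otherwise.

The next lemma uses the amplification and signed aggregation of [19], and the product structure of [12]. Instead of searching a flagged block exhaustively, we read off the relevant index bit by bit. This device is familiar from sparse recovery (compare [17]).

**Lemma 3.** Consider a matrix of normalized inner products of vectors in $\{\pm1\}^{n_1}$, with at most $N_1$ rows and $N_2$ columns. Suppose it has $E$ loud entries, at most $Q$ in each row. Let $g\le N_1$, $h\le N_2$ and $k$ be positive integers with

$$(\theta/\theta')^{2k}\ge100\Lambda\sqrt{gh},\qquad 2ghQ\le N_2. \tag{3}$$

Put $d=\lceil2\Lambda(\theta')^{-2k}\rceil$. With high probability, all large entries can be listed in time

$$\tilde O\!\left((N_1+N_2)dk+\frac{N_1}{g}\mathrm{MM}(d,g,d)+\frac{N_2}{h}\mathrm{MM}(d,h,d)+\mathrm{MM}\Big(\frac{N_1}{g},d^2,\frac{N_2}{h}\Big)+gEn_1\right). \tag{4}$$

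## 4 Arbitrary Covariates

With correlated covariates, a row may have too many loud entries for Lemma 3. But greedy descent needs only one good coordinate, and such a row can obtain one from a random subset of the columns. We apply this observation recursively, in the spirit of Clarkson's sampling method [7].

**Lemma 4.** Let $\theta_0>\dots>\theta_\nu>0$, let $Q\ge1$, and suppose the matrix has $N$ columns. With high probability, for every row containing an entry of magnitude at least $\theta_0$, one can find an entry of magnitude at least $\theta_\nu$. It suffices to:

(i) evaluate all entries in at most $N(\Lambda/Q)^\nu+\nu$ columns; and

(ii) for each $l<\nu$, list the large entries of one submatrix with at most $Q$ loud entries per row, using the thresholds $(\theta,\theta')=(\theta_l,\theta_{l+1})$.

*Proof.* If $Q\le\Lambda$, then (i) allows us to evaluate everything. Otherwise let $S_0$ be the set of all columns. Obtain $S_{l+1}$ by making $\lceil|S_l|\Lambda/Q\rceil$ independent uniform draws from $S_l$. Then $|S_\nu|$ satisfies the bound in (i).

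Suppose a row has more than $Q$ entries of magnitude at least $\theta_{l+1}$ in $S_l$. The probability that $S_{l+1}$ misses all of them is at most $e^{-\Lambda}$. Assume that this never happens.

Evaluate the columns in $S_\nu$, and retire each row in which an entry of magnitude at least $\theta_\nu$ is found. Then, for $l=\nu-1,\dots,0$, list the entries of magnitude at least $\theta_l$ in the remaining rows and the columns $S_l$. Retire every row that appears in the list.

A row that reaches stage $l$ has no entry of magnitude at least $\theta_{l+1}$ in $S_{l+1}$. It therefore has at most $Q$ such entries in $S_l$, as (ii) requires. A row that survives stage $0$ has no entry of magnitude at least $\theta_0$. Every retired row has an entry of magnitude at least $\theta_\nu$. $\square$

## 5 Overall Time Complexity

Combining the preceding lemmas gives the main result.

**Theorem 1.** Let $m$ problems with the same covariates satisfy Assumption A1, and fix $\eta>0$. For each pair $(c,C)$ below, Algorithm 1 can be implemented so that the following holds with high probability. After

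$$T=\lceil3c^2\kappa D^2/\epsilon\rceil$$

steps, every problem has a $T$-sparse iterate satisfying

$$\mathcal L(w^T)+\lambda\|w^T\|_1\ \le\ \min_{\|u\|_1\le D}\big\{\mathcal L(u)+c\lambda\|u\|_1\big\}+\epsilon. \tag{5}$$

The total time divided by $m$, with all preprocessing included, is

$$\tilde O\big(T\,C+R^{O(1)}np/M\big). \tag{6}$$

**(a)** For any $c\in[1+1/R,\ R]$,

$$C=p\,M^{-\log c/(150\log R)}.$$

**(b)** For some $c=R^{O(1)}$,

$$C=p\,M^{2\omega/3-2+\eta}\ \le\ p\,M^{-1/2+\eta}.$$

**(c)** If $m\ge p^K$, then for some $c=R^{O(1)}$,

$$C=p^{(\omega-1)/(\omega+1)+\eta}\ \le\ p^{5/13+\eta}.$$

The constant $K$ and the implied constants in (b) and (c) depend only on $\eta$. Those in (a) are absolute.

The quantity $np/M$ is, up to a constant, the amortized cost of reading the input. It equals $n$ when $m\ge p$. About $p$ runs are also what (1) needs to amortize its preprocessing.

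The table compares the bounds for smooth objectives. We take $m\ge p$ and $\mathcal L(0)$ comparable to $\kappa D^2$, so that the greedy rate $1/t$ corresponds to $O(R)$ steps. Only the dependence of the step cost on $p$ is shown.

| Greedy step | Number of steps | Amortized cost of a step |
|---|---|---|
| LSH, as in [9] | $O(R)$ | $p^{1-\Theta(1/R)}$ |
| Batch search [3] | $O(R)$ | $p^{1-\Omega(R^{-1/3}/\log R)}$ |
| Theorem 1(a), $c=2$ | $O(R)$ | $p^{1-\Omega(1/\log R)}$ |
| Theorem 1(a), $c=R^{\delta/2}$ | $O(R^{1+\delta})$ | $p^{1-\delta/300}$ |
| Theorem 1(b) | $R^{O(1)}$ | $p^{1/2+\eta}$ |
| Theorem 1(c), $m\ge p^K$ | $R^{O(1)}$ | $p^{5/13+\eta}$ |

The first two rows give the earlier search methods the benefit of Lemma 1. If $R\to\infty$ and $n,R=p^{o(1)}$, both take time $p^{1-o(1)}$ per problem. In the same regime, parts (b) and (c) solve each problem completely in time $p^{1/2+\eta+o(1)}$ and $p^{5/13+\eta+o(1)}$.

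## 6 Non-Smooth Objectives

For $\lambda>0$, the comparison in (5) uses an inflated penalty. A suitable choice of $c$ turns this into an ordinary additive guarantee.

**Corollary 1.** Suppose the problems share a penalty $\lambda>0$. Theorem 1(a), with $c=\min\{R,\ 1+\epsilon/(\lambda D)\}$, yields vectors $w$ satisfying

$$F_\lambda(w)\le\min_{\|u\|_1\le D}F_\lambda(u)+2\epsilon .$$

*Proof.* By (8) below, $\|\nabla\mathcal L(0)\|_\infty\le G$. Thus zero is optimal for any problem with $\lambda\ge G$. If some problem has $\lambda<G$, then $\epsilon/(\lambda D)\ge1/R$, so $c$ is admissible. Now use (5) and $(c-1)\lambda D\le\epsilon$. $\square$

The reduction in [9, Section 6] incurs an additive error of order $\lambda$ in the selected partial derivative. This corresponds to an objective accuracy of order $\lambda D$. At that accuracy, or any fixed fraction of it, Corollary 1 saves a factor $M^{\Omega(1/\log R)}$ per step.

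## 7 Necessity of the Loss in the Rate

Theorem 1(a) pays a factor $R^\delta$ in sparsity for a fixed exponent. We show that a factor $R^{o(1)}$ cannot suffice unless the Orthogonal Vectors Conjecture (OVC) fails.

OVC asserts that, for every $\eta>0$, there is a constant $A$ such that no randomized algorithm detects an orthogonal pair between two sets of $p$ vectors in $\{0,1\}^{A\log p}$ in time $O(p^{2-\eta})$. It was traditionally derived from the Strong Exponential Time Hypothesis, which has recently been refuted (see [15]). We therefore state the result as a reduction.

**Theorem 2.** Let $\eta>0$, and let $1\le f(R)=R^{o(1)}$ be efficiently computable. Suppose a randomized algorithm solves any $p$ least squares problems with common covariates in time $p^{2-\eta}(nR)^{O(1)}$, in the following sense. With probability at least $2/3$, it returns for every problem a $\lceil f(R)\kappa D^2/\epsilon\rceil$-sparse vector satisfying (5) with $\lambda=0$. Then OVC is false.

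This applies to all algorithms, greedy or not. It concerns the comparison with the $\ell_1$ ball in (5). We do not know whether the loss remains necessary when an unconstrained minimizer is promised to lie in that ball.

## References

[1] T. D. Ahle, R. Pagh, I. Razenshteyn, and F. Silvestri. On the complexity of inner product similarity join. In *PODS*, 2016.

[2] N. Ailon and B. Chazelle. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. In *STOC*, 2006.

[3] J. Alman, T. M. Chan, and R. Williams. Polynomial representations of threshold functions and algorithmic applications. In *FOCS*, 2016.

[4] A. Andoni and I. Razenshteyn. Optimal data-dependent hashing for approximate near neighbors. In *STOC*, 2015.

[5] M. Charikar. Similarity estimation techniques from rounding algorithms. In *STOC*, 2002.

[6] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. In *CCC*, 2018. arXiv:1802.02325.

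[7] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2), 1995.

[8] D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM Journal on Computing*, 11(3), 1982.

[9] I. S. Dhillon, P. Ravikumar, and A. Tewari. Nearest neighbor based greedy coordinate descent. In *NIPS*, 2011.

[10] Z. Gao and G. Petrova. Rescaled pure greedy algorithm for convex optimization. arXiv:1505.03606, 2015.

[11] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi. Efficient greedy coordinate descent for composite problems. In *AISTATS*, 2019.

[12] M. Karppa, P. Kaski, and J. Kohonen. A faster subquadratic algorithm for finding outlier correlations. In *SODA*, 2016. arXiv:1510.03895.

[13] J. M. Klusowski and J. W. Siegel. Sharp convergence rates for matching pursuit. arXiv:2307.07679, 2023.

[14] G. Lotti and F. Romani. On the asymptotic complexity of rectangular matrix multiplication. *Theoretical Computer Science*, 23, 1983.

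[15] MIT Hardness Group et al. ETH is dead, long live SH. arXiv:2611.02650, 2026.

[16] OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, 2026.

[17] R. Pagh. Compressed matrix multiplication. *ACM Transactions on Computation Theory*, 5(3), 2013.

[18] R. Pass. Matrix multiplication from polynomial packings: A constructive and elementary proof of $\omega\le9/4$. arXiv:2610.28627, 2026.

[19] G. Valiant. Finding correlations in subquadratic time, with applications to learning parities and the closest pair problem. *Journal of the ACM*, 62(2), 2015.

[20] Z. Xu, Z. Song, and A. Shrivastava. Breaking the linear iteration cost barrier for some well-known conditional gradient methods using MaxIP data-structures. In *NeurIPS*, 2021.

# Supplementary Material

## 8 Proof of Lemma 1

Consider a step that reaches line 3. Since $\|x_j\|_2=1$, smoothness and the triangle inequality give

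$$F_\lambda(v)\le F_\lambda(w^{t-1})-\frac{(\Delta+\lambda)\Delta}{\kappa}+\frac{\Delta^2}{2\kappa}+\frac{\lambda\Delta}{\kappa}=F_\lambda(w^{t-1})-\frac{\Delta^2}{2\kappa}.$$

The function $f$ is convex, and $f'$ is Lipschitz with constant $\kappa\|Xv\|_2^2\le\kappa\|v\|_1^2$. In the first two cases of line 4, $a$ minimizes $f$ on $[0,1]$. In the third, $a$ is within $\Delta/(2\kappa\|v\|_1)$ of a zero of $f'$. Hence $f(a)\le f(1)+\Delta^2/(8\kappa)$ in all cases. Also $af'(a)\le0$ in all cases. Therefore

$$F_\lambda(w^t)\le F_\lambda(w^{t-1})-\frac{\Delta^2}{3\kappa},\qquad\langle\nabla\mathcal L(w^t),w^t\rangle+\lambda\|w^t\|_1\le0. \tag{7}$$

The second inequality holds at $w^0$ and is preserved by idle steps, so it holds at every iterate.

A nonnegative function with $\kappa$-Lipschitz derivative satisfies $(\ell_i')^2\le2\kappa\ell_i$. Since $F_\lambda(w^t)$ is nonincreasing,

$$\|\nabla\mathcal L(w^t)\|_\infty\le\|r(w^t)\|_2\le\sqrt{2\kappa\mathcal L(w^t)}\le G. \tag{8}$$

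Put $\Gamma_t=F_\lambda(w^t)-F_{c\lambda}(u)$. If $u=0$, then $\Gamma_t\le0$, so assume $u\ne0$. Convexity and (7) give

$$\Gamma_t\le-\langle\nabla\mathcal L(w^t),u\rangle-c\lambda\|u\|_1\le\big(\|\nabla\mathcal L(w^t)\|_\infty-c\lambda\big)\|u\|_1. \tag{9}$$

Suppose $\Gamma_t>\gamma G\|u\|_1$. By monotonicity, the same holds for every $\tau\le t$. Then (8) and (9) give $\|\nabla\mathcal L(w^\tau)\|_\infty>\gamma\|r(w^\tau)\|_2$. The coordinate chosen at $w^\tau$ therefore satisfies

$$\Delta\ge\frac{\|\nabla\mathcal L(w^\tau)\|_\infty}{c}-\lambda\ge\frac{\Gamma_\tau}{c\|u\|_1}>\frac{\gamma G}{c}.$$

So the step is not idle. With $A=3c^2\kappa\|u\|_1^2$, we obtain $0<\Gamma_{\tau+1}\le\Gamma_\tau-\Gamma_\tau^2/A$ for $\tau<t$. Thus $1/\Gamma_{\tau+1}\ge1/\Gamma_\tau+1/A$, and summing gives $\Gamma_t\le A/t$.

Each step adds at most one coordinate to the support. By (8), $\Delta\le G$, so $\|v\|_1\le tG/\kappa$ at step $t$. The bisection thus takes $O(\log(2tc/\gamma))$ rounds. Each round costs $O(n)$ if we maintain $Xw$ and $\|w\|_1$, and store the common scale factor of $w$ separately. $\square$

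## 9 Proof of Lemma 2

Put $\zeta=\frac\gamma4(c^{-1/2}-c^{-1})$. Since $c\ge1+\gamma$, we have $\gamma^2/(12c)\le\zeta\le\gamma/16$.

Let $n_1=\lceil2\Lambda/\zeta^2\rceil$ and draw a standard Gaussian matrix $H\in\mathbb R^{n_1\times n}$. Set $u_i=\operatorname{sign}(Hq_i)$ and $z_j=\operatorname{sign}(Hx_j)$. Then $a_{ij}$ is an average of $n_1$ independent signs with mean

$$\alpha_{ij}=\tfrac2\pi\arcsin\langle q_i,x_j\rangle .$$

By Hoeffding's inequality, $|a_{ij}-\alpha_{ij}|\le\zeta$ for all $i,j$ with high probability.

If $\max_j|\langle q_i,x_j\rangle|<\gamma$, every coordinate is $(c,\gamma)$-greedy. Otherwise $A:=\max_j|\alpha_{ij}|\ge2\gamma/\pi$, and so $\max_j|a_{ij}|\ge A-\zeta\ge\gamma/2$. By (2),

$$|\alpha_{i,j(i)}|\ge\frac{A}{\sqrt c}-2\zeta\ge\frac Ac .$$

Concavity of the sine on $[0,\pi/2]$ now gives

$$|\langle q_i,x_{j(i)}\rangle|\ge\sin\frac{\pi A}{2c}\ge\frac1c\sin\frac{\pi A}2=\frac1c\max_j|\langle q_i,x_j\rangle|.\qquad\square$$

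## 10 Proof of Lemma 3

**Amplification.** Draw $d$ independent uniform tuples from $[n_1]^k$. For a sign vector $z$, let $\phi(z)\in\{\pm1\}^d$ list the products of its entries over these tuples. Then $\langle\phi(u_i),\phi(z_j)\rangle/d$ is an average of $d$ independent signs with mean $a_{ij}^k$. By Hoeffding's inequality, with high probability all these averages are within $(\theta')^k$ of their means. Fix tuples with this property, and put

$$W_{ij}=\langle\phi(u_i),\phi(z_j)\rangle^2/d^2,\qquad\beta=\theta^{2k}/4 .$$

Quiet entries have $W_{ij}\le4(\theta')^{2k}$. Large entries have $W_{ij}\ge(\theta^k-(\theta')^k)^2\ge\beta$. Pad the matrix to size $N_1\times N_2$ using $\phi=0$, and regard the new entries as quiet.

**One trial.** Partition the rows into $\lceil N_1/g\rceil$ groups of size at most $g$. Using a uniform random permutation, partition the columns into $\lceil N_2/h\rceil$ blocks of size at most $h$. Draw independent uniform signs $\xi_i$ and $\chi_j$. For a group $I$ and a set of columns $J$, define

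$$S(I,J)=\sum_{i\in I,\,j\in J}\xi_i\chi_jW_{ij}=\frac1{d^2}\Big\langle\sum_{i\in I}\xi_i\phi(u_i)\phi(u_i)^\top,\ \sum_{j\in J}\chi_j\phi(z_j)\phi(z_j)^\top\Big\rangle. \tag{10}$$

For a block $J$, let $J_b$ consist of its columns whose index has $b$-th bit equal to one. Compute $S(I,J)$ and all $S(I,J_b)$, for every group and block.

Flag $(I,J)$ if $|S(I,J)|>\beta/2$. For a flagged pair, form the index whose $b$-th bit is one exactly when $|S(I,J_b)|>\beta/2$. If this is a valid column, evaluate it against all rows of $I$ and report the large entries. We perform $\lceil4\Lambda\rceil$ independent trials.

**Quiet columns.** Call a column quiet for $I$ if all its entries in $I$ are quiet, and loud for $I$ otherwise. Put $y_j=\sum_{i\in I}\xi_iW_{ij}$. By Hoeffding's inequality in $\xi$, every quiet column satisfies

$$|y_j|\le4(\theta')^{2k}\sqrt{2\Lambda g}$$

with high probability. Condition on $\xi$ and the partition, and apply the inequality in $\chi$. With high probability, the total contribution of quiet columns to each computed sum has magnitude at most

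$$8\Lambda\sqrt{gh}\,(\theta')^{2k}\le\beta/3,$$

by (3). Assume this holds in every trial. Then each flagged pair contains a loud entry, so at most $E$ pairs are flagged in a trial.

**Recovery.** Fix a large entry $(i,j)$, with $i\in I$ and $j\in J$. At most $gQ$ columns are loud for $I$. Any other column shares the block of $j$ with probability at most $h/N_2$. By (3), $j$ is the only loud column in its block with probability at least $1/2$.

Independently, $|y_j|\ge W_{ij}\ge\beta$ with probability at least $1/2$. Indeed, whatever the other signs are, one value of $\xi_i$ achieves this.

Suppose both events occur. Each of the sums $S(I,J)$ and $S(I,J_b)$ then has magnitude at least $2\beta/3$ if it includes $j$, and at most $\beta/3$ otherwise. So $(I,J)$ is flagged and $j$ is decoded correctly. The probability that the two events never occur together is at most $(3/4)^{4\Lambda}\le e^{-\Lambda}$.

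**Cost.** Computing $\phi$ gives the first term of (4). The $d\times d$ matrices in (10) give the second and third terms. All their inner products are obtained from $O(\Lambda)$ matrix products, giving the fourth. Checking the flagged pairs gives the last. $\square$

## 11 Proof of Theorem 1

Inequality (5) follows from Lemma 1 and $\gamma GD\le\epsilon$. In all three parts, $c$ and $T$ are $R^{O(1)}$. Since $(m+p)/m\le2p/M$, the updates and the applications of Lemma 2 fit within the second term of (6). The same term covers direct computation of every gradient whenever $M\le R^{O(1)}$.

It remains to achieve (2) at amortized cost $\tilde O(C)$ for larger $M$. In parts (a) and (b), cover the $m\times p$ matrix by $O(mp/M^2)$ tiles of size $M\times M$. Solve (2) in each tile, and keep the best answer for each row. This achieves (2) globally, because some tile contains the row's maximum. A cost of $M^{2-\sigma}$ per tile gives an amortized cost $O(pM^{-\sigma})$.

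### Part (a)

We may assume $M\ge R^{75}$. Set

$$\sigma=\frac{\ln c}{150\ln R},\qquad k=\left\lfloor\frac{\ln M}{75\ln R}\right\rfloor,\qquad g=h=\left\lfloor\frac{c^{k/2}}{100\Lambda}\right\rfloor .$$

Then $k\ge1$, $c^k\ge M^\sigma$, $g\le M^{1/150}$, and $n_1=\tilde O(R^6)=\tilde O(M^{0.08})$.

If $g=0$, then $M^\sigma=\tilde O(1)$. In this case we compute the whole tile in time $\tilde O(M^2)$, by (M2).

Otherwise put $b=c^{1/4}$, and consider the thresholds $\theta=(\gamma/2)b^l\le1$ for $l=0,1,\dots$. There are $\tilde O(1)$ of them, since $b^{2k}\ge100$. For each one, apply Lemma 4 with

$$\nu=1,\qquad\theta_0=\theta,\qquad\theta_1=\theta/b,\qquad Q=\lceil\sqrt M\rceil .$$

A row with maximum magnitude $A\ge\gamma/2$ has a threshold in $(A/b,A]$. It therefore receives an entry of magnitude at least $A/b^2=A/\sqrt c$. This proves (2).

We use Lemma 3 for the listing. Both conditions in (3) hold. Since $\theta_1\ge\gamma/(2b)\ge R^{-9/4}$,

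$$d=\tilde O(R^{9k/2})=\tilde O(M^{0.06}).$$

By (M2), the fourth term of (4) is $\tilde O(M^2/g^2)=\tilde O(M^{2-\sigma})$. As $E\le MQ$, the other terms and the evaluations in Lemma 4(i) cost $\tilde O(M^{1.6})$. Since $\sigma\le1/150$, part (a) follows.

### Thresholds for parts (b) and (c)

It suffices to prove these parts for $\eta\le1/10$, with $O(\eta)$ in place of $\eta$ and an absolute implied constant. Set

$$\nu=\lceil1/\eta\rceil,\qquad\theta_0=\gamma/2,\qquad\theta_{l+1}=\theta_l^{\,\nu+1},\qquad c=\theta_\nu^{-2},\qquad Q=\lceil M^\eta\rceil .$$

Then $c=R^{O(1)}$, so we may assume $M^\eta\ge c$. Write $Y\preceq Z$ for $Y=\tilde O(M^{O(\eta)}Z)$. In particular, $n_1\preceq1$ and $Q\preceq1$.

Lemma 4 returns entries of magnitude at least $\theta_\nu=1/\sqrt c$. This achieves (2), because all entries have magnitude at most one. In both parts the matrix has $M$ columns, so Lemma 4(i) evaluates only $\tilde O(1)$ of them. It remains to bound each of the $\nu$ listing calls.

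In such a call, $\theta'=\theta^{\nu+1}$. Given $g,h$ with $gh\le M$, take the least $k$ satisfying the first condition in (3). Then $k=\tilde O(1)$, and minimality gives

$$(\theta')^{-2k}=(\theta')^{-2}\big(\theta^{-2(k-1)\nu}\big)^{1+1/\nu}\le c\,\big(100\Lambda\sqrt{gh}\big)^{1+\eta}.$$

Hence

$$d\preceq\sqrt{gh}. \tag{11}$$

### Part (b)

Take $g=h=\lfloor M^{1/3}\rfloor$. Then $2ghQ\le M$ and $E\le MQ$. By (11) and (M1), the five terms of (4) are, in order,

$$\preceq\ M^{4/3},\quad M^{(2+\omega)/3},\quad M^{(2+\omega)/3},\quad M^{2\omega/3},\quad M^{4/3}.$$

Since $\omega\ge2$, a tile costs $\preceq M^{2\omega/3}$. This proves (b).

### Part (c)

Take $K=K_0+1$, with $K_0$ from (M3). Then $M=p$ and $m\ge p^2$. We will apply Lemma 3 to the transposed matrix. For this we first set aside the covariates that are loud for many problems.

Consider a listing call restricted to $P\le p$ covariates, and set $h=\lceil P^{2/(\omega+1)}\rceil\le P$. Regard the entries of retired problems as quiet. There are at most $mQ$ loud entries.

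Sample $\lceil100h\Lambda\rceil$ problems uniformly and independently. Call a covariate *common* if it is loud for more than a $1/(4h)$ fraction of the sample, and *rare* otherwise. This classification costs $\preceq Ph\le m$. By Chernoff's bounds, with high probability:

* every rare covariate is loud for at most $m/(2h)$ problems;
* every common covariate is loud for at least $m/(8h)$ problems.

In particular, at most $8hQ\preceq P^{2/3}$ covariates are common.

Apply Lemma 3 with the rare covariates as rows and the problems as columns. Use $N_1=P$, $N_2=m$, $g=1$, and the row bound $\lfloor m/(2h)\rfloor$. The second condition in (3) holds. By (11), the terms of (4) have the following bounds.

* The first, second and fifth terms are $\preceq m\sqrt h$.
* The third is $\preceq(m/h)\,h^{(\omega+1)/2}=mh^{(\omega-1)/2}$. Here we split each product into square products of side $\lceil\sqrt h\rceil$ and use (M1).
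* The fourth is $\preceq mP/h$, by (M3), since $d^2\preceq P$ and $m/h\ge P^{K_0}$.

The total is $\preceq mP^{(\omega-1)/(\omega+1)}$, and all large entries of rare covariates have now been listed.

Repeat the procedure on the common covariates, with the new value of $P$. After three rounds, $\preceq p^{8/27}$ covariates remain, and we evaluate their entries directly. Since

$$\frac8{27}<\frac13\le\frac{\omega-1}{\omega+1},$$

the whole listing call costs $\preceq m\,p^{(\omega-1)/(\omega+1)}$. This proves (c). $\square$

## 12 Proof of Theorem 2

We use the following case of Chen's theorem [6, Theorem 1.5]. Let $\ell=\lceil\log^2p\rceil$. Given $a_1,\dots,a_p,b_1,\dots,b_p\in\{0,1\}^\ell$, put $V=\max_{i,j}\langle a_j,b_i\rangle$. Under OVC, no algorithm running in time $p^{2-\Omega(1)}$ approximates $V$ within a factor $(\log p)^{o(1)}$.

Set $R=8\ell^2$ and $t=\lceil4f(R)\rceil$. Choose unit vectors $\psi_1,\dots,\psi_p$ whose pairwise inner products have magnitude at most $1/(2t)$. By Hoeffding's inequality, normalized random sign vectors in dimension $O(t^2\log p)$ have this property with high probability. Define

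$$x_j=\frac{(a_j,\ \mathbf 1-a_j,\ \sqrt\ell\,\psi_j)}{\sqrt{2\ell}},\qquad y_i=\sqrt{2\ell}\,(b_i,0,0),\qquad\mathcal L_i(w)=\tfrac12\|Xw-y_i\|_2^2 .$$

Then $\|x_j\|_2=1$, $\langle x_j,y_i\rangle=\langle a_j,b_i\rangle$, $\kappa=1$ and $\mathcal L_i(0)\le\ell^2$.

For each $\tau\in\{1,\dots,\ell\}$, run the assumed algorithm with $D=\tau$ and $\epsilon=\tau^2/4$. Our value of $R$ is admissible, and the promised sparsity is $t$. Accept $\tau$ if, for some problem $i$, the output $w$ is $t$-sparse and

$$\mathcal L_i(0)-\mathcal L_i(w)\ge\tau^2/4 .$$

Suppose $V\ge1$, and let $(i,j)$ attain $V$. The vector $Ve_j$ decreases $\mathcal L_i$ by $V^2/2$. Hence $\tau=V$ is accepted whenever that run succeeds.

Conversely, by Gershgorin's theorem, the Gram matrix of any $t$ of the $\psi_j$ has least eigenvalue at least $1/2$. Thus $\|Xw\|_2^2\ge\|w\|_2^2/4$ for every $t$-sparse $w$, and

$$\mathcal L_i(0)-\mathcal L_i(w)\le V\sqrt t\,\|w\|_2-\frac{\|w\|_2^2}8\le2tV^2 .$$

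Every accepted $\tau$ therefore satisfies $\tau\le\sqrt{8t}\,V$.

Return the largest accepted $\tau$, or zero if there is none. A constant number of repetitions amplifies the success probability. The answer approximates $V$ within a factor $\sqrt{8t}=(\log p)^{o(1)}$. Since $n$, $R$ and $\ell$ are polylogarithmic in $p$, the running time is $p^{2-\eta}\,\mathrm{polylog}\,p$. By Chen's theorem, OVC is false. $\square$
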